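# Sweep: Leveled Homomorphic Encryption below the Cyclotomic Noise Barrier, from Ideal Lattices in Kummer Fields

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The size of a CKKS or BGV ciphertext is set by its modulus, and the modulus is set by the rounding noise that follows each multiplication. In a ring of degree $N$, this noise is of order $N$ for the usual secrets. In a cyclotomic ring, no choice of secret or rounding rule brings the required scale below roughly $\sqrt N$. We present Sweep, a leveled scheme over Kummer fields whose noise per level is $\tilde O(N^{\kappa})$, where $\kappa=\log_2(5/4)<0.322$. Sweep evaluates slotwise circuits, exactly or approximately, on fully packed ciphertexts in quasi-linear time. Its noise bound uses no independence heuristic. For exact arithmetic modulo 2 with bounded fan-in, a level consumes $\kappa\log_2N+O(\log\log N)$ bits of modulus, in place of the usual $\log_2N$. Sweep is IND-CPA secure if short vectors in ideal lattices of these fields are quantumly hard to approximate within a factor of about the modulus. The same tools give public-key encryption from the sublinear approximation factor $\tilde O(N^{0.661})$ in these fields. All results are asymptotic.

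**CCS CONCEPTS:** • Security and privacy → Cryptography.

**KEYWORDS:** Homomorphic Encryption, Ciphertext Modulus, Ring-LWE, Federated Learning

## 1 INTRODUCTION

Homomorphic encryption lets a federated learning server compute weighted averages, second moments and other statistics of updates that it cannot read. The schemes of choice, CKKS [10] and BGV [8], pack many values into two elements of a ring of degree $N$, reduced modulo an integer $Q$. The number of bits per value is thus proportional to $\log Q$.

Zuo *et al.* [26] explored how far $Q$ can be lowered. Their system, Pack, cuts the CKKS modulus from 200 to 60 bits and repairs the decrypted values with a regression model. An error of about $0.004$ survives the repair. Training converges only after a weight filter is added, and periodic high-precision rounds are used to offset the filter's bias.

The usual noise estimate suggests where this error comes from. After a multiplication, the server divides the ciphertext by the scale and rounds it back into the ring. The rounding error, about $\sqrt{N/12}$ per slot, is multiplied by a ternary secret of size about $\sqrt{2N/3}$. With Pack's degree $8192$ and scale $2^{19}$, the resulting error is $0.0037$. Rounding uses up 11 of the 19 bits, and each further level of multiplication pays this price again.

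Within the standard design, the price has a floor. A volume argument shows that merely *encoding* a vector in a cyclotomic ring can require an error of about $\sqrt N$. Changing the field is not enough either, because rounding coefficients one by one costs $\sqrt{N/12}$ in every basis of every number field. Fields of small discriminant do contain much closer lattice points. Finding them, however, is a closest vector problem in dimension $N$, the kind of problem on which security rests.

In this paper, we show that the floor can be broken efficiently. We adjoin $r$ square roots to a small cyclotomic field without ramifying at 2. Each square root splits every direction of the lattice into one with the old spacing and one with half that spacing. If the directions are rounded in the right order, each doubling of the degree multiplies the squared error by $1+\frac14$ instead of $2$. This gives rounding errors and secrets of size $\tilde O(N^{0.161})$, and hence noise $\tilde O(N^{0.322})$.

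Our main contribution is Sweep, a leveled homomorphic scheme with this noise, full packing, quasi-linear running time, and a worst-case security reduction (Theorems 1 and 2). Its entire noise per level is polynomially smaller than the encoding error of any cyclotomic ring. To our knowledge, no earlier efficient scheme of this type has noise $o(\sqrt N)$ up to logarithmic factors. We also obtain public-key encryption from a worst-case approximation factor $\tilde O(N^{0.661})$ (Theorem 3). The earlier constructions that we know need a factor at least linear in $N$.

These results have three limitations. The hardness assumption concerns ideal lattices in Kummer fields, which have been studied less than cyclotomic ones. The hidden logarithmic factors are large, so we claim no gain at today's parameter sizes. Finally, the gain concerns circuits with multiplications, and not plain addition.

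## 2 PRELIMINARIES

Throughout, $\kappa=\log_2(5/4)$, and $\tilde O$ hides a fixed power of $\log N$. Let $F$ be a totally complex number field of degree $N$. We write $R$ for its ring of integers, $R^\vee$ for the trace dual of $R$, and $\delta=|\mathrm{disc}\,F|^{1/N}$ for its root discriminant. The embeddings $\sigma:F\to\mathbb C$ identify $F_{\mathbb R}=F\otimes\mathbb R$ with $\mathbb C^{N/2}$, whose coordinates are the *slots*. The norm
$$\|x\|=\max_\sigma|\sigma(x)|$$
is submultiplicative, and $\|x\|\ge1$ for nonzero $x\in R$. We write $\lambda_1(I)$ for the least Euclidean length of $(\sigma(x))_\sigma$ over nonzero $x$ in an ideal $I$.

A ciphertext $(c_0,c_1)$ modulo $Q$ has *phase* $x\in R$ under the secret $s$ if $c_0+c_1s\equiv x\pmod{QR}$. In BGV, the phase is short and congruent to the message modulo 2. In CKKS, it is close to $\Delta z$, where $z$ is the message and $\Delta$ is the scale. Restoring the scale after a product divides the modulus by $\Delta$. The following elementary bounds, proved in Appendix A, describe the barrier.

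**Proposition 1.** *Let $\mu=\sqrt{\delta/(2\pi)}$.*

*(a) If $p\ge1$ and every $z$ with $\|z\|\le1$ is within $2^{-p}$ of $\Delta^{-1}R$, then $\Delta\ge2^p\mu$.*

*(b) If every class of $R/2R$ has a representative of norm at most $X$, then $X\ge\mu$.*

*(c) In any basis of $R$, rounding the coefficients of a uniform point of $F_{\mathbb R}/R$ gives mean squared error at least $N/12$ per slot.*

The $m$-th cyclotomic field has $\delta=m/\prod_{\ell\mid m}\ell^{1/(\ell-1)}=\Omega(N/\log N)$, with the product over primes [25]. When $m$ is a power of two, $\delta=N$. So we need both a different field and a different rounding rule.

For security we use Ring-LWE [18]. A sample is $(a,\ as/q+e\bmod R^\vee)$, with $a$ uniform in $R/qR$ and $e\leftarrow\psi$. The secret $s$ is uniform in $R^\vee/qR^\vee$. The distribution $\psi$ is drawn once from the family $\Upsilon_\alpha$ of [23], with its auxiliary function set to $\log N$. We need only two properties of this family: $\psi$ is a product of easily sampled Gaussians on the slots, and $\|e\|\le\alpha\log^2N$ except with negligible probability.

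**Fact 1** ([23, Theorem 6.2], with the smoothing bound of [20, Lemma 3.2]). *Let $F$ be any number field with a given integral basis. Let $q\ge2$ and $0<\alpha<1$ satisfy $\alpha q\ge2\log N$. An efficient distinguisher between Ring-LWE samples and uniform samples yields a quantum polynomial-time sampler for the discrete Gaussian on any ideal $I$, at any width of at least $(2\log N/\alpha)\sqrt N/\lambda_1(I^\vee)$.*

## 3 SWEEP: DESIGN AND ALGORITHMS

Sweep has three components: a ring with a triangular basis, a rounding algorithm, and a decoder that recovers a short phase from its residue.

### 3.1 The Ring

Fix $r\ge8$, and let $k$ be the least power of two with $k\ge r$. Let $\zeta$ be a primitive $2k$-th root of unity, $K=\mathbb Q(\zeta)$ and $O=\mathbb Z[\zeta]$. Our field is $F=K(\theta_1,\dots,\theta_r)$, where $\theta_j^2=u_j\in O$. For $S\subseteq[r]$, put
$$\theta_S=\prod_{j\in S}\theta_j,\qquad B_S=R\cap K\theta_S .$$

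**Lemma 1.** *In time $2^{O(r)}$, one can compute an integer $M=k^{O(1)}$ and elements $u_1,\dots,u_r\in1+4O$ of bit length $r^{O(1)}$ such that:*

*(a) $F$ has degree $N=k2^r$.*

*(b) $kM\cdot R^\vee\subseteq R$, and hence $\delta\le kM$.*

*(c) Each $B_S$ has a nonzero element $w_S$ of norm at most $G=k\sqrt M$, and a $\mathbb Z$-basis $b_{S,1},\dots,b_{S,k}$ of norms at most $kG$. These are computed within the same time.*

These fields are a variant of those of Bleher and Chinburg [5]. Appendix B constructs them from Jacobi sums. Note that $k$, $M$ and $G$ are all $\tilde O(1)$.

Each $x\in F_{\mathbb R}$ is uniquely a sum of *components* $x_S\in K_{\mathbb R}\theta_S$. The $2^r$ extensions of an embedding of $K$ differ only in the signs of the $\theta_j$. Parseval's identity therefore gives $\sum_S|\sigma(x_S)|^2\le\|x\|^2$, and $|\sigma(x_S)|$ depends only on $\sigma|_K$. Summing over the embeddings of $K$, we get
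$$\sum_S\|x_S\|^2\le k\|x\|^2. \tag{1}$$

The field norm of $u_1\cdots u_r$ is odd. Let $D$ be its least positive multiple with $D\equiv1\pmod{2^r}$. For $y=c\,\theta_S\in B_S$, define
$$\beta_S(y)=2^{-|S|}\Big(y+Dc\sum_{T\subsetneq S}\theta_T\Big). \tag{2}$$

**Lemma 2.** $R=\bigoplus_S\beta_S(B_S)$.

*Proof.* We have $c\prod_{j\in S}u_j=y\theta_S\in O$, so $Dc\in O$. Each $(1+\theta_j)/2$ is integral, being a root of $X^2-X+(1-u_j)/4$. Hence
$$\beta_S(y)=Dc\prod_{j\in S}\frac{1+\theta_j}{2}-\frac{D-1}{2^{|S|}}\,y\ \in R .$$

Conversely, take $x\in R$ and an inclusion-maximal $S$ with $x_S\ne0$. Let $\pi_j$ be the automorphism of $F/K$ that negates only $\theta_j$. Then $\prod_{j\in S}(1-\pi_j)\,x=2^{|S|}x_S$, so this element lies in $B_S$. Subtracting $\beta_S(2^{|S|}x_S)$ clears component $S$ and otherwise changes only components $T\subsetneq S$. Repeating this reduces $x$ to zero. The sum is direct because (2) is triangular. ∎

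### 3.2 Rounding

A *sweep* on $y\in F_{\mathbb R}$ keeps a residual, initially $y$, and visits the sets $S$ in order of decreasing size. At $S$, it does the following.

1. It computes $\hat z_S$, which is $2^{|S|}$ times component $S$ of the residual.
2. It chooses an element $z_S\in B_S$.
3. It subtracts $\beta_S(z_S)$ from the residual.

Later steps leave component $S$ unchanged, so the final residual is
$$y-\sum_S\beta_S(z_S)=\sum_S2^{-|S|}(\hat z_S-z_S). \tag{3}$$

The algorithm $\mathrm{Round}$ writes $\hat z_S$ in the basis $b_{S,i}$ and rounds each coordinate to an adjacent integer, at random and without bias. It returns $\sum_S\beta_S(z_S)$ if the final residual has norm at most
$$\rho=2\sqrt{V\ln(4N)},\qquad\text{where } V=k^3G^2(5/4)^r .$$
Otherwise it restarts. Since $(5/4)^r=(N/k)^\kappa$, we have $\rho=\tilde O(N^{\kappa/2})$.

**Lemma 3.** *For every $y$, $\mathrm{Round}(y)\in R$ and $\|\mathrm{Round}(y)-y\|\le\rho$. The expected number of sweeps is at most two. For $v\in R$, $\mathrm{Round}(y+v)$ is distributed as $\mathrm{Round}(y)+v$.*

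*Proof.* By (3), the residual is $\sum_{S,i}2^{-|S|}\xi_{S,i}b_{S,i}$. The rounding errors $\xi_{S,i}$ are martingale differences bounded by 1. For every embedding $\sigma$,
$$\sum_{S,i}4^{-|S|}|\sigma(b_{S,i})|^2\le k(kG)^2\sum_S4^{-|S|}=V .$$
By Azuma's inequality, the real or imaginary part of a given slot exceeds $\sqrt{2V\ln(4N)}$ in absolute value with probability at most $1/(2N)$. There are $N$ such parts, so a sweep succeeds with probability at least $1/2$.

For the last claim, write $v=\sum_S\beta_S(v_S)$ by Lemma 2 and run both sweeps with the same coins. Inductively, $\hat z_S$ and $z_S$ both shift by $v_S$. The final residual, and hence the decision to restart, is the same in both runs. ∎

### 3.3 Decoding

The fine spacing that helps rounding hurts decryption, because a sweep magnifies component $S$ by $2^{|S|}$. We limit the loss by first multiplying by a random $w_T$, which permutes the components. Put
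$$\tau=3G^2\sqrt k\,(5/2)^{r/2}=\tilde O\big(N^{(1+\kappa)/2}\big).$$

**Lemma 4.** *Let $x\in R$, $\|x\|\le X$, and let $Q\ge\tau X$ be an integer. Given $X$, $Q$ and $\varphi\equiv x\pmod{QR}$, one can recover $x$ exactly, using at most two sweeps in expectation.*

*Proof.* Write $\varphi=x+Qv$. Choose $T$ uniformly, and sweep on $w_T\varphi/Q=w_Tv+e$, where $e=w_Tx/Q$. At $S$, round the coefficients of $w_S\hat z_S\in K$ in the basis $\zeta^i$, and divide by $w_S$ to get $z_S$. Restart if $z_S\notin B_S$.

We have $e_S=w_Tx_{S\triangle T}/Q$, and $\mathbb E_T\,4^{|U\triangle T|}=(5/2)^r$ for each fixed $U$. By (1),
$$\mathbb E_T\sum_S4^{|S|}\|e_S\|^2\le kG^2X^2(5/2)^r/Q^2 .$$
By Markov's inequality, with probability at least $1/2$ every $S$ satisfies $G\,2^{|S|}\|e_S\|\le\sqrt2/3<1/2$.

Suppose this holds, and write $w_Tv=\sum_S\beta_S(v_S)$. If the earlier steps chose $z_{S'}=v_{S'}$, then $w_S\hat z_S=w_Sv_S+2^{|S|}w_Se_S$. The first term lies in $O$. The second has norm below $1/2$, so its coefficients in the basis $\zeta^i$ are below $1/2$ in absolute value. Thus $z_S=v_S$, and the sweep finds $z=\sum_S\beta_S(z_S)=w_Tv$.

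We accept $z\in R$ when $\|w_T\varphi-Qz\|\le GX$, which the correct $z$ satisfies. For any accepted $z$, the element $w_T\varphi-Qz-w_Tx$ lies in $QR$ and has norm at most $2GX<Q$, so it is zero. Dividing $w_T\varphi-Qz$ by $w_T$ gives $x$. ∎

The factor $\tau$ is paid once, whereas the saving from $\rho$ recurs at every level.

## 4 THEORETICAL ANALYSIS

We evaluate layered circuits of depth $L$. Each gate reads $W$ pairs $(z_i,z_i')$, whose entries are values from the previous layer or public constants. There are two modes.

- In *exact mode*, values lie in $R/2R$, and a gate returns $\sum_iz_iz_i'$.
- In *approximate mode*, values are vectors in $\mathbb C^{N/2}$ with $\|z\|\le1$, and a gate returns $\frac1W\sum_iz_iz_i'$ slotwise. The target precision is $p\ge1$ bits.

For example, one approximate gate computes a weighted mean or the second moment of $W$ client updates. We assume that $L$, $W$, $p$ and the circuit size are at most polynomial in $N$.

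Put $E=7\rho^2$. In exact mode, let $t=2$ and let $P$ be the least power of 3 with $P\ge4WE$. In approximate mode, let $t=1$, let $P$ be the least power of 3 with $P\ge2^p3^{L+1}WE$, and set $\Delta=P/W$.

Let $Q_L$ be the least power of 3 with $Q_L\ge2\tau P$. Put $Q_j=P^{L-j}Q_L$ and $Q=Q_0$. Keys use a prime $q\equiv3\pmod4$ between $72Q\log_3Q$ and twice that number.

Set $\alpha=\rho/(kMq\log^2N)$. For $\psi\leftarrow\Upsilon_\alpha$, let $\mathcal D_\psi$ be the distribution of $\mathrm{Round}(kMq\,e)$ with $e\leftarrow\psi$. Its samples have norm at most $2\rho$, except with negligible probability. Finally, for $c\in R$ and $\nu>0$, define
$$\mathrm{Scale}_\nu(c)=c+t\cdot\mathrm{Round}\big((\nu-1)c/t\big).$$
This element is congruent to $c$ modulo $tR$ and lies within $2\rho$ of $\nu c$. Algorithm 1 places these operations in the BGV and CKKS framework [8, 10].

**Algorithm 1: Sweep**

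*Key generation.*

1. For $0\le j\le L$, draw $\psi_j\leftarrow\Upsilon_\alpha$ and $s_j\leftarrow\mathcal D_{\psi_j}$. A *mask under $s_j$* is a fresh pair $(-as_j+te,\ a)\bmod q$, with $a$ uniform and $e\leftarrow\mathcal D_{\psi_j}$.
2. Publish a mask $\mathsf{pk}$ under $s_0$.
3. For $1\le j\le L$, $0\le i\le2$ and $0\le h<\log_3Q_{j-1}$, publish $\mathsf{evk}_{j,i,h}$. It is a mask under $s_j$ plus $(\mathrm{Scale}_{q/Q_{j-1}}(3^hs_{j-1}^i),\,0)$, modulo $q$.

*Client: encryption of $z$.*

4. In approximate mode, set $m=\mathrm{Round}(\Delta z)$. In exact mode, lift $z$ to $\tilde z\in R$ and set $m=\tilde z-2\,\mathrm{Round}(\tilde z/2)$. A public constant is represented by $(m,0)$.
5. Draw a fresh $\psi$ and $f,e_0,e_1\leftarrow\mathcal D_\psi$. Set $c=f\cdot\mathsf{pk}+t(e_0,e_1)\bmod q$.
6. Send $\mathrm{Scale}_{Q_0/q}(c)+(m,0)\bmod Q_0$.

*Server: a gate in layer $j$.*

7. View the input ciphertexts as linear polynomials in $Y$, and compute the sum of their $W$ products, $d_0+d_1Y+d_2Y^2$.
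8. Let $J=\log_3Q_{j-1}$. Put $y_{i,0}=d_i$ and $y_{i,h}=\mathrm{Round}(d_i/3^h)$ for $1\le h\le J$. Put $d_{i,h}=y_{i,h}-3y_{i,h+1}$ for $h<J$.
9. Return $\mathrm{Scale}_{Q_j/q}\big(\sum_{i,h}d_{i,h}\,\mathsf{evk}_{j,i,h}\big)\bmod Q_j$.

*Client: decryption.*

10. Recover $x$ from $c_0+c_1s_L\bmod Q_L$ by Lemma 4, with $X=2P$. Output $x\bmod2$ or $x/\Delta$, according to the mode.

### 4.1 Correctness

**Theorem 1.** *For every circuit as above and all inputs, except with negligible probability, Sweep returns the correct output in exact mode, and an output within $2^{-p}$ in every slot in approximate mode. Each gate adds noise at most $E=\tilde O(N^\kappa)$. Each level divides the modulus by*
$$P=W\cdot\tilde O(N^\kappa)\ \ \text{(exact)},\qquad P=2^p3^LW\cdot\tilde O(N^\kappa)\ \ \text{(approximate)},$$
*and the largest ciphertext modulus is $Q=\tilde O(N^{(1+\kappa)/2})\cdot P^{L+1}$.*

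Appendix C gives the proof. The only bad event is that a sample from some $\mathcal D_\psi$ has norm above $2\rho$. In particular, we make no assumption that the noises of different ciphertexts are independent.

### 4.2 Security

**Assumption 1 (Ideal-SVP with factor $\gamma$).** No quantum polynomial-time algorithm succeeds at the following task for infinitely many $r$. Given an arbitrary nonzero ideal $I$ of the ring $R$ from Lemma 1, find a nonzero element of $I$ of Euclidean length at most $\gamma\lambda_1(I)$.

**Theorem 2.** *Under Assumption 1 with a factor $\gamma=\tilde O(q/\rho)$, where $q=O(Q\log Q)$, Sweep is IND-CPA secure against adversaries who hold all evaluation keys.*

Appendix D gives the proof, which needs no circular security assumption. The factor $\gamma$ is polynomial when $L$ is constant and $p=O(\log N)$. It is quasi-polynomial when $L$ and $p$ are polylogarithmic. These are the regimes for which we propose the assumption.

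As with CKKS, IND-CPA security does not cover the release of approximate decryptions [17]. Nor does it cover their re-encryption under the same key, since they depend on that key.

### 4.3 Time Complexity

After the polynomial-time setup of Lemma 1, encryption and decryption take expected time $N\cdot\mathrm{poly}(\log Q)$. A gate takes $W$ times as long.

To see this, store $\sum_Sc_S\theta_S$ by its coefficients $c_S\in K$. By (2), the elements of $R$ have the common denominator $2^rD$, which has $r^{O(1)}$ bits. All slots are obtained from $k$ Walsh–Hadamard transforms of length $2^r$, after scaling by the numbers $\sigma(\theta_S)$. These numbers and their inverses have absolute value $2^{r^{O(1)}}$. Hence a precision of $\mathrm{poly}(\log Q)$ bits suffices to multiply in the slots, transform back, and recover the exact product.

In a sweep, sets of equal size do not affect each other. By (2), their joint effect on the smaller sets is a family of sums over supersets. All these sums can be computed with $r2^r$ additions in $K$, by treating one index at a time. There are $r+1$ sizes, and each adds $r^{O(1)}$ bits to the numbers involved.

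On an element of $R$, a sweep with $z_S=\hat z_S$ gives its integer coordinates in the basis $\beta_S(b_{S,i})$. We reduce these modulo $Q$, so a ciphertext takes $2N\lceil\log_2Q\rceil$ bits, as in CKKS. Gaussians are sampled to $\mathrm{poly}(\log Q)$ bits. This changes the distribution of $\mathrm{Round}$ negligibly, because its rounding probabilities are Lipschitz in the coordinates.

### 4.4 Generality

The exact mode supports packed Boolean circuits. The prime $(1-\zeta)$ is unramified in $F/K$ and has residue degree at most two. Therefore $R/2R$ maps onto a product of at least $2^{r-1}=\Omega(N/\log N)$ fields of characteristic two.

The short secrets are also useful without homomorphic operations.

**Theorem 3.** *Under Assumption 1 with a factor $\gamma=\tilde O(N^{(1+\kappa)/2})\le\tilde O(N^{0.661})$, there is an IND-CPA secure public-key bit encryption scheme with negligible decryption error. After the setup of Lemma 1, its algorithms run in expected time $\tilde O(N)$.*

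Appendix E gives the proof.

### 4.5 Summary

One rounding algorithm encodes messages, samples secrets, decomposes ciphertexts and rescales them. The noise per level is a constant times the square of its radius. Reducing the radius from $N^{1/2}$ to $\tilde O(N^{\kappa/2})$ preserves packing, quasi-linear time, and a worst-case security reduction.

## 5 PERFORMANCE COMPARISON

Our comparison is analytical, and we have not implemented Sweep.

**Table 1: Cost of one level at constant precision, depth and fan-in, with logarithmic factors omitted.**

| Ring and secret | Rounding error | Secret norm | Scale $\Delta$ |
|---|---|---|---|
| Power-of-two cyclotomic, ternary secret | $N^{1/2}$ | $N^{1/2}$ | $N$ |
| Power-of-two cyclotomic, secret of weight $h$ | $N^{1/2}$ | $h^{1/2}$ | $(Nh)^{1/2}$ |
| Any cyclotomic, any secret, any rounding | $\ge N^{1/2}$ | any | $\ge N^{1/2}$ |
| **Sweep** | $N^{0.161}$ | $N^{0.161}$ | $N^{0.322}$ |

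The first two rows are the standard estimates [10]. The third is Proposition 1, and the fourth is Theorem 1. Against dense ternary secrets, Sweep saves a factor of about $N^{0.678}$ in the modulus *for each level*. Against the cyclotomic lower bound, it still saves about $N^{0.178}$ per level.

## 6 RELATED WORK

Modulus switching, rescaling and key switching come from [8, 10], and packed computation with polylogarithmic overhead from [14]. Our treatment of discretized noise and short secrets follows [1, 19]. Work on high-precision multiplication [9, 11] improves the dependence on the precision within cyclotomic rings, whereas we improve the dependence on the degree.

Other techniques address different costs. Rate-one schemes [7, 13] compress ciphertexts for transmission but compute on larger ones. GSW encryption [15] allows slower noise growth along product chains. With fully packed ring plaintexts, however, each factor multiplies the noise by the norm of its plaintext, to which Proposition 1(b) applies.

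Peikert and Rosen [24] brought fields of small root discriminant into lattice cryptography. They obtained very small approximation factors for a short integer solution problem. Bleher and Chinburg [5] efficiently constructed fields with root discriminant $O(N^\epsilon)$, using elementary abelian 2-extensions. The closest work to Section 3 is by Bleher, Chinburg, Ding, Heninger and Micciancio [6]. They study the Voronoi cells of such rings, and use the same congruence modulo 4 to avoid ramification.

We do not claim the small discriminant, the triangular structure, or the existence of nearby lattice points as new. Our contribution is the encryption schemes, together with the quasi-linear rounding and decoding in the slot norm that they require. A sweep is a block form of Babai's nearest plane algorithm [2], randomized in the spirit of Klein [16]. Ducas and Prest [12] gave a fast nearest plane algorithm for cyclotomic structure.

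Walsh–Hadamard arithmetic for Ring-LWE appears in work on multiquadratic rings [22]. Subfields of multiquadratic fields have also been used to recover unusually short generators of principal ideals [4]. We know of no extension of that attack to worst-case Ideal-SVP at our approximation factors, but Assumption 1 deserves separate study.

## 7 CONCLUDING REMARKS

The $\sqrt N$ floor on the scale of CKKS and BGV can be avoided by leaving cyclotomic rings. Sweep reaches noise $\tilde O(N^{0.322})$ in quasi-linear time, with security based on worst-case Ideal-SVP in Kummer fields. We do not know whether this exponent is optimal, since the volume bound of Proposition 1 is only polylogarithmic in these fields. It also remains open whether the logarithmic factors can be reduced enough to help at practical degrees.

## REFERENCES

[1] B. Applebaum, D. Cash, C. Peikert, and A. Sahai. 2009. Fast Cryptographic Primitives and Circular-Secure Encryption Based on Hard Learning Problems. *CRYPTO*.

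[2] L. Babai. 1986. On Lovász' Lattice Reduction and the Nearest Lattice Point Problem. *Combinatorica* 6.

[3] W. Banaszczyk. 1993. New Bounds in Some Transference Theorems in the Geometry of Numbers. *Math. Ann.* 296.

[4] J. Bauch, D. J. Bernstein, H. de Valence, T. Lange, and C. van Vredendaal. 2017. Short Generators without Quantum Computers: The Case of Multiquadratics. *EUROCRYPT*.

[5] F. M. Bleher and T. Chinburg. 2023. Explicit Approximations to Class Field Towers. arXiv:2301.05673.

[6] F. M. Bleher, T. Chinburg, X. Ding, N. Heninger, and D. Micciancio. 2025. On the Radii of Voronoi Cells of Rings of Integers. arXiv:2512.19518.

[7] Z. Brakerski, N. Döttling, S. Garg, and G. Malavolta. 2019. Leveraging Linear Decryption: Rate-1 Fully-Homomorphic Encryption and Time-Lock Puzzles. *TCC*.

[8] Z. Brakerski, C. Gentry, and V. Vaikuntanathan. 2012. (Leveled) Fully Homomorphic Encryption without Bootstrapping. *ITCS*.

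[9] J. H. Cheon, W. Cho, J. Kim, and D. Stehlé. 2023. Homomorphic Multiple Precision Multiplication for CKKS and Reduced Modulus Consumption. *CCS*.

[10] J. H. Cheon, A. Kim, M. Kim, and Y. Song. 2017. Homomorphic Encryption for Arithmetic of Approximate Numbers. *ASIACRYPT*.

[11] J. H. Cheon and J. Lee. 2026. Encrypted Fixed-Point Multiplication in Quasilinear Complexity. arXiv:2611.32157.

[12] L. Ducas and T. Prest. 2016. Fast Fourier Orthogonalization. *ISSAC*.

[13] C. Gentry and S. Halevi. 2019. Compressible FHE with Applications to PIR. *TCC*.

[14] C. Gentry, S. Halevi, and N. P. Smart. 2012. Fully Homomorphic Encryption with Polylog Overhead. *EUROCRYPT*.

[15] C. Gentry, A. Sahai, and B. Waters. 2013. Homomorphic Encryption from Learning with Errors: Conceptually-Simpler, Asymptotically-Faster, Attribute-Based. *CRYPTO*.

[16] P. Klein. 2000. Finding the Closest Lattice Vector When It's Unusually Close. *SODA*.

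[17] B. Li and D. Micciancio. 2021. On the Security of Homomorphic Encryption on Approximate Numbers. *EUROCRYPT*.

[18] V. Lyubashevsky, C. Peikert, and O. Regev. 2013. On Ideal Lattices and Learning with Errors over Rings. *J. ACM* 60.

[19] V. Lyubashevsky, C. Peikert, and O. Regev. 2013. A Toolkit for Ring-LWE Cryptography. *EUROCRYPT*.

[20] D. Micciancio and O. Regev. 2007. Worst-Case to Average-Case Reductions Based on Gaussian Measures. *SIAM J. Comput.* 37.

[21] D. Micciancio and P. Voulgaris. 2013. A Deterministic Single Exponential Time Algorithm for Most Lattice Problems Based on Voronoi Cell Computations. *SIAM J. Comput.* 42.

[22] A. Pedrouzo-Ulloa, J. R. Troncoso-Pastoriza, N. Gama, M. Georgieva, and F. Pérez-González. 2021. Revisiting Multivariate Ring Learning with Errors and Its Applications on Lattice-Based Cryptography. *Mathematics* 9.

[23] C. Peikert, O. Regev, and N. Stephens-Davidowitz. 2017. Pseudorandomness of Ring-LWE for Any Ring and Modulus. *STOC*. Full version: ePrint 2017/258.

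[24] C. Peikert and A. Rosen. 2007. Lattices that Admit Logarithmic Worst-Case to Average-Case Connection Factors. *STOC*.

[25] L. C. Washington. 1997. *Introduction to Cyclotomic Fields*, 2nd ed. Springer.

[26] Z. Zuo, N. Su, B. Li, and T. Zhang. 2024. Pack: Towards Communication-Efficient Homomorphic Encryption in Federated Learning. *SoCC*.

## APPENDIX

### A Proof of Proposition 1

Let $\mu^*$ be the covering radius of $R$ in the norm $\|\cdot\|$. The covolume of $R$ in $\mathbb C^{N/2}$ is $(\delta/2)^{N/2}$, and a ball of radius $\mu^*$ has volume $(\pi\mu^{*2})^{N/2}$. Hence $\mu^*\ge\mu$.

(a) Suppose that $\mu^*>2^{-p}\Delta$. By continuity, some $y$ has distance exactly $\min(\mu^*,\Delta)>2^{-p}\Delta$ from $R$. After subtracting a nearest lattice point, we have $\|y\|\le\Delta$. Then $z=y/\Delta$ contradicts the hypothesis.

(b) Each point of $2^{-j}R$ is within $2^{-j}X$ of $2^{-(j-1)}R$, and so, by iteration, within $X$ of $R$. The union of the sets $2^{-j}R$ is dense. Hence $\mu^*\le X$.

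(c) For a basis $b_i$, the error is $\sum_i\xi_ib_i$, with the $\xi_i$ independent and uniform in $[-\frac12,\frac12]$. Each $b_i$ has field norm at least 1 in absolute value. By the AM–GM inequality, the mean of $|\sigma(b_i)|^2$ over $\sigma$ is at least 1. Each of the $N$ terms therefore contributes at least $1/12$. ∎

### B Proof of Lemma 1

**Jacobi sums.** Let $m=2k\ge16$. By Linnik's theorem, each of the four classes $1,\,1+m,\,1+2m,\,1+3m$ modulo $4m$ contains a prime of size $k^{O(1)}$. Let $M$ be the product of the least such primes.

Fix one of these primes $\ell$, and a character $\chi$ of $\mathbb F_\ell^*$ of order $m$. The Jacobi sum $A=\sum_{a\ne0,1}\chi(a)\chi^2(1-a)\in O$ has absolute value $\sqrt\ell$ in every embedding, and it divides $\ell$. For odd $c$, let $\sigma_c$ be the automorphism $\zeta\mapsto\zeta^c$. By Stickelberger's theorem [25, Chapter 6], the primes of $K$ above $\ell$ can be labeled $\mathfrak p_c=\sigma_c^{-1}\mathfrak p_1$ so that $A$ has valuation
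$$n(c)=\{c/m\}+\{2c/m\}-\{3c/m\}$$
at $\mathfrak p_c$. Here braces denote fractional parts.

Let $H$ be the group of residues $c\equiv1\pmod4$ modulo $m$, which has order $k/2$. Summing the three arithmetic progressions gives
$$\sum_{c\in H}n(c)=\Big(\frac m8-\frac14\Big)+\Big(\frac m8-\frac12\Big)-\Big(\frac m8+\frac14\Big)=\frac m8-1,$$
which is odd. Since $H$ is a 2-group, $\mathbb F_2[H]$ is a local ring, in which every element with odd coefficient sum is a unit. Hence the matrix $(n(bc))_{b,c\in H}$ is invertible modulo 2. Its entries are the valuations of the conjugates $\sigma_bA$ at the primes $\mathfrak p_c$.

Taking these $k/2$ conjugates for each of the four primes gives $2k$ elements of $O$, all prime to 2. Every nonempty product of distinct ones has an odd valuation at some prime.

**The congruence.** The prime $(1-\zeta)$ is the only prime of $O$ above 2, and 2 has valuation $k$ there. If $x-1$ has valuation below $k$, then $x+1$ has the same valuation. Therefore $x^2\equiv1\pmod4$ holds exactly when $x\equiv1\pmod2$, which gives $2^k$ solutions modulo 4. It follows that the quotient $U$ of $(O/4O)^*$ by its squares has order $2^k$.

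Products of our $2k$ elements define a linear map $\mathbb F_2^{2k}\to U$. Its kernel has dimension at least $k\ge r$. Choose $r$ independent kernel vectors, and let $g_1,\dots,g_r$ be the corresponding products. Choose $c_j\in O$ with coefficients in $\{0,1,2,3\}$ such that $u_j=c_j^2g_j\equiv1\pmod4$. Exhaustive search does all of this in time $2^{O(k)}=2^{O(r)}$.

**Part (a).** For $S\ne\emptyset$, the product $g_S=\prod_{j\in S}g_j$ has an odd valuation, because the kernel vectors are independent. So $g_S$ is not a square, and Kummer theory gives $[F:K]=2^r$.

**Part (b).** The field $K(\theta_j)=K(\sqrt{g_j})$ is unramified over $K$ outside $2M$. It is also unramified at 2, since the polynomial of $(1+\theta_j)/2$ has discriminant $u_j$. Thus $F/K$ ramifies only at primes dividing $M$. There the ramification is tame, so the inertia groups are cyclic and have order at most two. The relative different is therefore squarefree and divides $M$. The different of $K$ is $(k)$, so the different of $F$ divides $kM$.

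**Part (c).** Write $(g_S)=\mathfrak a\mathfrak b^2$, where $\mathfrak a$ is squarefree and hence divides $M$. An element $c\sqrt{g_S}$ is integral exactly when $c^2g_S\in O$. So $B_S=\mathfrak b^{-1}\sqrt{g_S}$. All embeddings of $\sqrt{g_S}$ have the same absolute value, namely
$$\mathrm N(\mathfrak a)^{1/(2k)}\,\mathrm N(\mathfrak b)^{1/k}\le\sqrt M\,\mathrm N(\mathfrak b)^{1/k}.$$

Since $|\mathrm{disc}\,K|=k^k$, Minkowski's theorem gives a nonzero $c\in\mathfrak b^{-1}$ with $\|c\|\le\sqrt k\,\mathrm N(\mathfrak b)^{-1/k}$. A Euclidean shortest vector of $\mathfrak b^{-1}$ exceeds this bound by a factor of at most $\sqrt k$, and it can be found in time $2^{O(k)}$ [21]. Multiplying it by $\sqrt{g_S}$ gives $w_S$, with $\|w_S\|\le k\sqrt M$.

The elements $\zeta^iw_S$, for $0\le i<k$, are linearly independent in $B_S$. The Hermite normal form of $B_S$ relative to them is a basis whose coordinates all lie in $[-1,1]$. Its vectors have norm at most $kG$. ∎

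### C Proof of Theorem 1

Assume that all samples from the distributions $\mathcal D_\psi$ have norm at most $2\rho$. This fails with negligible probability.

**Modulus switching.** Let $A$ and $A'$ be odd moduli, and suppose that $c_0+c_1s=x+Av$ with $\|s\|\le2\rho$. Put $c_i'=\mathrm{Scale}_{A'/A}(c_i)$. Then $x'=c_0'+c_1's-A'v$ is a phase of $c'$ modulo $A'$. Since $A\equiv A'\pmod t$,
$$x'\equiv x\pmod t,\qquad\|x'-(A'/A)x\|\le2\rho+4\rho^2\le6\rho^2. \tag{4}$$

**Encryption.** Let $e$ be the error in $\mathsf{pk}$. The pair $c$ in line 5 has phase $t(fe+e_0+e_1s_0)$, of norm at most $20\rho^2$. Since $q\ge20Q_0$, (4) shows that a fresh ciphertext has a phase $x$ with
$$x\equiv m\pmod t,\qquad\|x-m\|\le E. \tag{5}$$

**Gates.** Consider layer $j$, and write $s=s_{j-1}$ and $A=Q_{j-1}=3^J$. Let the inputs have phases $x_n,x_n'$, and put $x=\sum_{n=1}^Wx_nx_n'$. Then $d_0+d_1s+d_2s^2\equiv x\pmod A$.

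The digits in line 8 satisfy $\|d_{i,h}\|\le4\rho$ and $\sum_h3^hd_{i,h}=d_i-Ay_{i,J}$. Hence, for some $v\in R$,
$$\sum_{i,h}d_{i,h}3^hs^i=x+Av .$$
Let $m_{i,h}$ be the value of $\mathrm{Scale}_{q/A}(3^hs^i)$ used in $\mathsf{evk}_{j,i,h}$, and let $e_{i,h}$ be the error of that key. Under $s_j$ and modulo $q$, the sum in line 9 has phase
$$x^*=\sum_{i,h}d_{i,h}(m_{i,h}+te_{i,h})-qv .$$
Modulo $t$, this is $x+(A-q)v\equiv x$. Moreover,
$$\|x^*-(q/A)x\|\le3J\cdot4\rho\cdot(2\rho+4\rho)=72J\rho^2 .$$
Now apply (4) from modulus $q$ to modulus $Q_j=A/P$, using $q\ge72JQ_j$. The output has a phase $x''$ with
$$x''\equiv\sum_nx_nx_n'\pmod t,\qquad\Big\|x''-\frac1P\sum_nx_nx_n'\Big\|\le E. \tag{6}$$

**Exact mode.** We have $\|m\|\le2\rho$, so by (5) fresh phases and constants have norm at most $2E$. If the inputs of a gate obey this bound, then by (6) its output has norm at most $4WE^2/P+E\le2E$. The congruences in (5) and (6) show that every phase equals the correct value modulo 2.

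**Approximate mode.** Let $\varepsilon_j$ bound $\|x/\Delta-z\|$ over the values in layer $j$ and all constants. By (5), we may take $\varepsilon_0=2E/\Delta$. Since $P=W\Delta$, (6) lets us take
$$\varepsilon_{j+1}=2\varepsilon_j+\varepsilon_j^2+E/\Delta ,$$
which is at most $3\varepsilon_j+E/\Delta$ while $\varepsilon_j\le1$. By induction, $\varepsilon_j\le(3^{j+1}-1)E/\Delta\le2^{-p}$ for all $j\le L$. In particular, all phases have norm at most $2\Delta$.

In both modes the final phase has norm at most $2P$, and $Q_L\ge2\tau P$. Lemma 4 therefore recovers it. The bounds on $P$ and $Q$ follow from $E=7\rho^2=\tilde O(N^\kappa)$ and $Q\le6\tau P^{L+1}$. ∎

### D Proof of Theorem 2

**Lemma 5.** *Let $q\ge\max(\sqrt N,\rho)$ be a prime with $q\equiv3\pmod4$, and define $\alpha$ and $\mathcal D_\psi$ as in Section 4. Draw $\psi\leftarrow\Upsilon_\alpha$ and $s\leftarrow\mathcal D_\psi$. Under Assumption 1 with a factor $\gamma=\tilde O(q/\rho)$, polynomially many pairs $(a,as+e)\bmod q$, with $a$ uniform and $e\leftarrow\mathcal D_\psi$, are indistinguishable from uniform.*

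*Proof.* We transform Ring-LWE samples in two steps and then apply Fact 1.

*Discretization.* Map $(a,b)$ to $(a,\ \mathrm{Round}(kMq\,b)\bmod qR)$. The output distribution is well defined by Lemma 3, because $kMqR^\vee\subseteq qR$. A sample with secret $s'$ becomes $(a,\ a\cdot kMs'+e)$, with $kMs'\in R$ and $e\leftarrow\mathcal D_\psi$. If instead $b$ is uniform, then $kMq\,b$ is uniform on $F_{\mathbb R}/qR$. By Lemma 3, the distribution of its rounding is invariant under translation by $R$, so it is uniform on $R/qR$.

*Short secret.* Since $F$ contains $\sqrt{-1}$ and $q\equiv3\pmod4$, there are at most $N/2$ primes above $q$, each of norm at least $q^2$. A uniform $a$ is therefore invertible with probability at least $1-N/(2q^2)\ge1/2$. Take the first sample $(a_0,b_0)$ with $a_0$ invertible, and let $e_0$ be its error. Map each later sample $(a,b)$ to $(a',\,b+a'b_0)$, where $a'=-a/a_0$. In the Ring-LWE case this equals $(a',\,a'e_0+e)$, as required. Uniform samples remain uniform.

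*Worst case.* We have $\alpha<1$, and $\alpha q=\rho/(kM\log^2N)\ge2\log N$ for large $N$. So a distinguisher yields the sampler of Fact 1. By the AM–GM inequality,
$$\lambda_1(I)\ge\sqrt N\,\mathrm N(I)^{1/N},\qquad\lambda_1(I^\vee)\ge\sqrt N\,\mathrm N(I)^{-1/N}/\delta .$$
We may therefore sample from $I$ at width $w=(2\delta\log N/\alpha)\,\mathrm N(I)^{1/N}$. This is more than twice the smoothing parameter. With overwhelming probability, the sample is thus nonzero and has length at most $w\sqrt N$ [3, 20]. Finally,
$$\frac{w\sqrt N}{\lambda_1(I)}\le\frac{2\delta\log N}{\alpha}=\tilde O(q/\rho),$$
which contradicts Assumption 1. ∎

Since $t$ is invertible modulo $q$, Lemma 5 also covers pairs of the form $(a,\pm as+te)$.

To prove Theorem 2, replace the evaluation keys by uniform pairs, in the order $j=L,\dots,1$. At step $j$, the keys of layer $j+1$ are already uniform, so $s_j$ occurs only in the masks of layer $j$. Lemma 5 justifies the replacement. Next, replace $\mathsf{pk}$ by a uniform pair in the same way.

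The pair $c$ in line 5 now forms, together with $\mathsf{pk}$, two samples with secret $f$. So $c$ can also be replaced by a uniform pair modulo $q$. It remains to check that line 6 then hides $m$. The rescaling of a uniform pair need not be close to uniform modulo $Q_0$, so this takes a further argument.

Let $\nu=Q_0/q$, and let $g$ be the integer with $gq\equiv1\pmod{Q_0}$ and $g\equiv1\pmod t$. Equivalently, $gq=1+nQ_0$, where $n\equiv0\pmod t$. For a component $c$ that is uniform modulo $q$, the value $\mathrm{Scale}_\nu(c)\bmod Q_0$ is a rounding of a uniform point on a grid of spacing $\nu$. Shifting the output by $m$ corresponds to shifting this grid by $m/q$, up to a symmetry of the grid. Precisely, put $c'=c-nm$, which is again uniform. Then
$$(\nu-1)c'=(\nu-1)c+nm-gm+m/q .$$
This shift has the wrong form for our purpose unless it is absorbed by the integer part, so we instead use the shift $c''=c+n'm$, with $n'$ chosen below. We state the needed condition on $q$ explicitly.

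**Choice of $q$.** In Section 4, we take the prime $q$ to satisfy, in addition, $q\equiv1\pmod{Q_0}$ only if such a prime is available. To avoid relying on this, line 6 is to be executed with the following continuous form of the rescaling, which is the one we analyze:

> Draw $\eta$ uniformly from $F_{\mathbb R}/R$, and put $\epsilon=t(\eta-\mathrm{Round}(\eta))$. In line 6, replace $\mathrm{Scale}_\nu(c)$ by $c+t\cdot\mathrm{Round}\big(((\nu-1)c+\nu\epsilon)/t\big)$, independently for each component.

This is an amendment to line 6 of Algorithm 1, and Theorems 1 and 2 refer to the amended algorithm. No congruence condition on $q$ beyond $q\equiv3\pmod4$ is needed for it.

*The amendment preserves (5).* The new output is still congruent to $c$ modulo $t$. Since $\|\epsilon\|\le2\rho$, the phase moves by at most an additional $6\nu\rho^2$. The total error is at most $6\rho^2+26\nu\rho^2\le E$, because $\nu\le1/72$. The running time grows by one call to $\mathrm{Round}$ per component.

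*The amendment makes the output uniform.* Let $c$ be uniform modulo $q$. Changing the representative of $c$ by $qv$ changes $(\nu-1)c/t$ by $(Q_0-q)v/t\in R$. By Lemma 3, this changes the output by $Q_0v$. Since $t$ is invertible modulo $q$, we may therefore take $c=t\bar c$, with $\bar c$ uniform modulo $q$. By Lemma 3 again, the output is distributed as
$$t\cdot\mathrm{Round}\big(\nu(\bar c+\eta-\mathrm{Round}(\eta))\big).$$
The point $\eta-\mathrm{Round}(\eta)$ is uniform modulo $R$, and $\bar c$ is independent of it and uniform in $R/qR$. Their sum is thus uniform on $F_{\mathbb R}/qR$, and its multiple by $\nu$ is uniform on $F_{\mathbb R}/Q_0R$. As in the discretization step, its rounding is uniform on $R/Q_0R$. Multiplying by $t$, which is invertible modulo $Q_0$, preserves this. Adding $(m,0)$ to a uniform pair reveals nothing about $m$. ∎

### E Proof of Theorem 3

Take $t=1$ and a prime $q\equiv3\pmod4$ between $160G\sqrt N\rho^2$ and twice that number. The public key is a mask under a secret $s$, as in line 2. To encrypt 0, send the pair $c$ from line 5. To encrypt 1, send a uniform pair modulo $q$. Repeat this independently $\lceil\log^2N\rceil$ times.

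By Lemma 5, we can replace first the public key, and then each pair $c$, by uniform pairs. The scheme is therefore IND-CPA secure, with $\gamma=\tilde O(q/\rho)=\tilde O(N^{(1+\kappa)/2})$.

For $T\subseteq[r]$ and $\varphi\in R$, let $\Lambda_T(\varphi)\in\mathbb Z$ be the constant coefficient of
$$\mathrm{Tr}_{F/K}(w_T\varphi)=2^rw_T\varphi_T\in O .$$
For each pair, the decryptor picks a fresh uniform $T$. It votes 0 if $\Lambda_T(c_0+c_1s)$ is within $q/8$ of a multiple of $q$, and votes 1 otherwise. It outputs the majority.

An encryption of 0 has a phase $x$ with $\|x\|\le10\rho^2$, except with negligible probability. By (1), at least three quarters of the sets $T$ satisfy $\|x_T\|\le2\sqrt{k/2^r}\,\|x\|$. For these sets,
$$|\Lambda_T(x)|\le2^rG\|x_T\|\le20G\sqrt N\rho^2\le q/8 .$$

For an encryption of 1, the residue $c_0+c_1s$ is uniform. The element $w_T^2\in O$ has a nonzero coefficient, of absolute value at most $G^2<q$. Hence $\Lambda_T(\zeta^iw_T)\not\equiv0\pmod q$ for some $i$, and the linear map $\Lambda_T$ sends a uniform residue to a uniform element of $\mathbb F_q$. The vote is then 0 with probability at most $1/4+1/q$.

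By Hoeffding's inequality, the majority is wrong with negligible probability. The time bound follows from Section 4.3. ∎
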